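# Pricing with Asymmetric Negative Externalities: Asymptotically Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts a sequence of public prices to $n$ impatient consumers in a social network. Each consumer's value drops as her neighbors acquire the product. For symmetric link weights, Cao, Chen, Hu and Wang gave a 2-approximation to the maximum revenue. We determine how far such a guarantee extends when influence is asymmetric.

Suppose that the two weights on each link differ by a factor of at most $\kappa$. Assuming $\mathrm P\ne\mathrm{NP}$, we prove that the best polynomial-time approximation ratio is
$$\ln\kappa+\ln\ln\ln\kappa+o(1)\qquad(\kappa\to\infty).$$
With no bound on the asymmetry, it is NP-hard to approximate the revenue within $(1-\epsilon)\ln n$ in weighted directed networks, and within $(\frac12-\epsilon)\ln n$ in unweighted ones. Both leading constants are optimal. All the lower bounds hold with zero intrinsic values, and all the algorithms allow arbitrary nonnegative intrinsic values.

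## 1 Introduction

Part of the value of a luxury good comes from owning it when others do not. Such comparisons are seldom mutual to the same degree. A follower may care a great deal about having something before a celebrity does, while the celebrity barely notices the follower. One early sale to the celebrity can then destroy far more value than it brings in. This paper studies how much harder that makes the seller's problem.

**Pricing with asymmetric externalities.** We work in the model of Cao, Chen, Hu and Wang [3]. A consumer's value is her intrinsic value plus the total weight she puts on neighbors who do not yet own the product. She buys at the first posted price that does not exceed her current value.

Cao et al. assume symmetric weights. They show that the greedy algorithm, which always posts the highest current value, is a 2-approximation for every topology and all weights and intrinsic values. They also prove a $(1+\ln n)$ bound for a single price, and they name the gap between upper and lower bounds on approximability as a direction for further work.

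Call a network *$\kappa$-balanced* if the weights that two consumers put on each other always differ by a factor of at most $\kappa$. The analysis in [3] then gives the ratio $1+\kappa$, and the greedy algorithm can indeed lose a factor of $\kappa$ (see Section 2).

**Contributions.** We find the limit to which this ratio can be improved. For every $\epsilon>0$ and every sufficiently large fixed $\kappa$, we prove the following.

- In $\kappa$-balanced networks it is NP-hard to approximate the maximum revenue within $\ln\kappa+\ln\ln\ln\kappa-\epsilon$ (Theorem 3.4).
- In the same networks, a deterministic polynomial-time algorithm achieves the ratio $\ln\kappa+\ln\ln\ln\kappa+\epsilon$ (Theorem 3.5).

When the asymmetry is unbounded, the two simple algorithms of [3] turn out to be asymptotically optimal among all polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$.

- In weighted directed networks the ratio $(1-\epsilon)\ln n$ is NP-hard (Theorem 3.3). Single pricing achieves $1+\ln n$.
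- In unweighted directed networks the ratio $(\frac12-\epsilon)\ln n$ is NP-hard (Theorem 3.3). The better of single pricing and greedy pricing achieves $5+\frac12\ln n$ (Theorem 4.1).

The reductions start from the exact Independent Set problem and do not use the PCP theorem. Our results do not determine the threshold in the symmetric case $\kappa=1$.

**Related work.** The closest work is [3], which also proves that exact optimization is NP-hard on unweighted trees. We know of no published inapproximability result for this model, and of no published bound for $\kappa$-balanced networks beyond the ratio $\min\{1+\kappa,\,1+\ln n\}$ implicit in [3].

For positive externalities, Hartline et al. [7] studied revenue maximization with individual offers. Akhlaghpour et al. [1] studied public price sequences and proved inapproximability when repricing is frequent. The hardness results of Bhattacharya et al. [2] and Chen et al. [4] allow negative externalities, but they concern equilibria among strategic consumers.

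We borrow three ideas. Encoding a binary choice by which of several nearby prices is posted comes from the reductions in [3]. Equal-revenue populations and the harmonic analysis of a single price are standard; see, e.g., [6]. So are randomly shifted geometric scales; see, e.g., [5].

Section 2 defines the model. Section 3 gives the lower bounds (Section 3.1) and the algorithm for balanced networks (Section 3.2). Section 4 gives the upper bounds in terms of $n$, and Section 5 concludes.

## 2 The model

Let $V$ be a set of $n$ consumers. Consumer $v$ has an intrinsic value $\nu(v)\ge0$ and *puts weight* $w_{vu}\in\mathbb Z_{\ge0}$ on each consumer $u$, with $w_{vv}=0$. When $Q$ is the set of non-owners, her value is
$$\nu(v)+\sum_{u\in Q}w_{vu}.$$
At the start $Q=V$, and we write $d(v)$ for her *initial value*.

In each round the seller posts one price. All non-owners whose current value is at least that price buy simultaneously and pay it. The seller knows $\nu$ and $w$, and $\mathrm{OPT}$ denotes her maximum revenue. Values never increase, so we may assume that a *pricing* is a strictly decreasing sequence of positive prices.

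The network is *$\kappa$-balanced* if $w_{uv}\le\kappa w_{vu}$ for all $u,v$. The model of [3] is the case $\kappa=1$. The network is *unweighted* if all weights are 0 or 1, and *acyclic* if the arcs of positive weight form no directed cycle. We write
$$\lambda(\kappa)=\ln\kappa+\ln\ln\ln\kappa .$$

Under greedy pricing every consumer pays her current value. Each pair $u,v$ therefore contributes at least $\min\{w_{uv},w_{vu}\}$, which in a $\kappa$-balanced network is at least $(w_{uv}+w_{vu})/(1+\kappa)$. Since $\mathrm{OPT}\le\sum_v d(v)$, the ratio is at most $1+\kappa$.

For a nearly matching example, take a star with $m>\kappa$ leaves. Each leaf puts weight $\kappa$ on the center, and the center puts weight 1 on each leaf. Greedy pricing earns $m$, whereas the single price $\kappa$ earns $\kappa(m+1)$.

## 3 General iterative pricing

### 3.1 Hardness of approximation

All intrinsic values in this subsection are zero. We reduce from Independent Set: given a graph $G$ on $\{1,\dots,N\}$ and an integer $1\le K\le N$, it is NP-hard to decide whether $G$ has an independent set of size $K$ [8]. We speak of *yes-instances* and *no-instances*, and we may assume that $N$ is large. Put
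$$B=N+1,\qquad h_i=B(N+2-i)\quad(1\le i\le N+2),\qquad W=h_1+1 .$$

In both reductions, consumers called *fans* derive their value from consumers called *hubs*. The seller wants to lower the hubs' values without selling to them, so that she can then charge the fans different prices. The next structure allows this only in a yes-instance.

**Definition 3.1.** Let $D$ be a positive integer, and call a consumer *low* if her initial value is less than $D$. A *lock with base $D$* consists of consumers $x_1,y_1,\dots,x_N,y_N$, a nonempty set of *hubs* and a nonempty set of *switches*, satisfying the following conditions.

- **(L1)** We have $d(y_i)=D+h_i$ and $d(x_i)=D+h_i-1$. Each hub has initial value $D+BN+K-1$, and each switch has initial value $D$.
- **(L2)** Each hub puts weight $B$ on every $y_i$ and weight 1 on every $x_i$. Its remaining weight is on switches and low consumers.
- **(L3)** Each $x_i$ puts weight $W$ on $y_i$ and on every $x_j$ with $j<i$ and $ij\in E(G)$. All remaining weight of $x_i$, and all weight of $y_i$, is on hubs, low consumers, and consumers $x_j$ with $j\ge i$.
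- **(L4)** Switches put weight only on hubs and low consumers.

All initial values in a lock are less than $D+W$.

**Lemma 3.2.** *Consider a lock with base $D$.*

*(i) In a yes-instance there is a set $P\subset(D,D+W)$ with the following property. If the prices posted in $[D,D+W)$ are exactly $P\cup\{D\}$, then just after price $D$ all switches, all $y_i$ and $K$ of the $x_i$ have bought, and no hub has bought.*

*(ii) In a no-instance, under any pricing, the hubs buy together if at all. They buy no later than the first round with a price at most $D$.*

*Proof.* Say that the process is in *stage* $i\in\{1,\dots,N+1\}$ if no low consumer has bought and the owners in the lock are exactly $y_1,\dots,y_{i-1}$ and $\{x_j:j\in J\}$, for some independent set $J\subseteq\{1,\dots,i-1\}$. The process starts in stage 1. By (L1)–(L4), the values in stage $i$ are as follows.

- For $j\ge i$, consumer $y_j$ has value $D+h_j$.
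- For $j\ge i$, consumer $x_j$ has value $D+h_j-1$ if $j$ has no neighbor in $J$, and less than $D$ otherwise.
- Each remaining $x_j$ with $j<i$ has value less than $D$.
- Each switch has value $D$, and each hub has value $D+h_{i+1}+K-1-|J|$.

(i) Let $J^*$ be an independent set of size $K$. For $i=1,\dots,N$, let $P$ contain $D+h_i-1$ if $i\in J^*$, and $D+h_i$ otherwise. We have $h_i-1=h_{i+1}+N>h_{i+1}+K-1$. So in stage $i$ this price sells to $y_i$, to $x_i$ exactly when $i\in J^*$, and to nobody else in the lock. We reach stage $N+1$ with $J=J^*$, where the hubs have value $D-1$. Price $D$ then sells to the switches and not to the hubs.

(ii) Now $|J|\le K-1$ in every stage, so in stage $i$ the hubs have a common value of at least $D+h_{i+1}\ge D$. A price that they refuse exceeds $D+h_{i+1}$. Among the lock's consumers and the low consumers, only $y_i$ and $x_i$ can accept it, and nobody can if $i=N+1$. If $x_i$ accepts, then so does $y_i$, and $J\cup\{i\}$ is independent. Hence the process is in some stage until the hubs buy, and they refuse no price at most $D$. ∎

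We first treat unbounded asymmetry, where one lock suffices.

**Theorem 3.3.** *For every fixed $\epsilon\in(0,\frac12)$, it is NP-hard to approximate $\mathrm{OPT}$ within $(1-\epsilon)\ln n$ in weighted acyclic networks, and within $(\frac12-\epsilon)\ln n$ in unweighted acyclic networks. This holds with zero intrinsic values and polynomially bounded weights.*

*Proof.* Let $C$ be a large integer constant and $D=N^C$. Put $R=N^2D$ in the weighted case and $R=N^2D^2$ in the unweighted case.

Take a lock with base $D$, one hub and one switch, and add a *sink* who puts weight on nobody. Besides the weights specified numerically in (L2) and (L3), we use only the following.

- The hub puts weight $D+K-1-N$ on the switch.
- The switch and each $x_i$ and $y_i$ put on the sink the weight needed for (L1).
- For each integer $i$ with $R/D<i\le R/N$ there is a fan, who puts weight $\lfloor R/i\rfloor$ on the hub.

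The fans have initial values in $[N,D)$, so they are low. The network is acyclic, and all weights and initial values lie in $[0,2D]$.

In the unweighted case, replace each of the $2N+3$ non-fans by $2D$ copies. Where $v$ put weight $w$ on $u$, every copy of $v$ now puts unit weight on the first $w$ copies of $u$. (A fan is her own only copy.) Copies of a consumer always have equal values and buy together, so the process is unchanged.

In both cases $n\le R$. The non-fans pay at most $2D$ each, and hence at most $9R/N$ in total.

In a yes-instance, post $P$ and then $D,D-1,\dots,N$. After price $D$ the hub has value $N-K<N$, so it never buys. Every fan pays her initial value, and
$$\mathrm{OPT}\ge\sum_{R/D<i\le R/N}\lfloor R/i\rfloor\ge R\big((C-1)\ln N-2\big).$$

In a no-instance, Lemma 3.2(ii) shows that fans can pay only in the first round with a price $p\le D$, because afterwards their values are zero. At most $R/p$ fans accept $p$. Thus $\mathrm{OPT}\le R(1+9/N)$.

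Finally, $\ln n\le(C+2)\ln N$ in the weighted case and $\ln n\le(2C+2)\ln N$ in the unweighted case. Taking $C$ large gives the stated gaps. ∎

In a balanced network the hubs also derive value from the fans, so one lock can protect only a short range of fan values. We therefore use many locks at geometrically spaced bases. In a no-instance, reaching the fans of one lock takes a large price drop, and that drop wastes most of the locks it passes.

**Theorem 3.4.** *For every $\epsilon>0$ and every sufficiently large fixed $\kappa$, it is NP-hard to approximate $\mathrm{OPT}$ within $\lambda(\kappa)-\epsilon$ in $\kappa$-balanced networks. This holds with zero intrinsic values and polynomially bounded weights.*

*Proof.* Since $\lambda(\kappa)-\lambda(\lfloor\kappa\rfloor)\to0$, we may assume that $\kappa$ is an integer. Asymptotic notation refers to $\kappa\to\infty$. Put
$$M=\lceil\ln\kappa+\ln\ln\kappa\rceil,\qquad H=\sum_{j=1}^M\frac1j,\qquad c=\frac{M+1/\ln\kappa}{\ln(\kappa H)} .$$
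As $H=\ln\ln\kappa+O(1)$, we have
$$1\le c=1+O\!\left(\frac{\ln\ln\kappa}{\ln\kappa}\right),\qquad \frac Mc=\lambda(\kappa)+o(1).\tag{3.1}$$
The demand of the hubs and fans of one lock will be bounded using the nonincreasing function
$$\psi(s)=\frac1\kappa+\sum_{j\in\{1,\dots,M\},\ j\ge s}\frac1j\qquad(s>0).$$

**Claim 1.** *For every $r\ge1$, $\displaystyle\int_{\kappa/r}^{\kappa}\psi(s)\,ds\le c\ln r$.*

Let $t=\kappa/r$ and $F(t)=\sum_{j=1}^M\min\{1,t/j\}$. The integral equals $1-1/r+M-F(t)$. If $t\ge M$, this is $1-1/r\le\ln r$. Otherwise, since $c\ln r=M+1/\ln\kappa-c\ln(tH)$, it suffices to show that
$$1+c\ln(tH)\le F(t)+1/\ln\kappa .$$
We check this for large $\kappa$ in three ranges.

- If $t\le1$, then $F(t)=tH$. For all $u>0$ we have $1+c\ln u-u\le1+c\ln c-c\le(c-1)^2\le1/\ln\kappa$.
- If $1\le t\le2$, then $F(t)\ge H\ge1+c\ln(2H)$.
- If $2\le t\le M$, then $F(t)\ge2H-1\ge1+c\ln(MH)$, because $H\ge\ln M$ and $c\to1$. ▪

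*The gadget.* Let $m$ be a multiple of $\kappa\cdot M!$ with $m\ge8N\kappa$. Let $D$ be a multiple of $\kappa^2m$ with $D\ge\kappa^2(mB+NW)$. The gadget contains a lock with base $D$, $m$ hubs and $m/\kappa$ switches. Its weights are as follows.

- The weights $B$, $1$ and $W$ specified in (L2) and (L3) are used in both directions.
- Each $x_i$ and each $y_i$ is joined to a private leaf by a symmetric link, whose weight is chosen to satisfy (L1). This weight lies strictly between $0$ and $D$, so the leaves are low.
- For $j=1,\dots,M$ there are $(\kappa-1)m/j$ fans of *class $j$*. Each puts weight $jD/(\kappa m)$ on every hub, and every hub puts weight $jD/(\kappa^2m)$ on her.
- The hubs are divided into groups of $\kappa$, one group for each switch. A switch puts weight $D/\kappa$ on each hub of its group. Each hub puts weight $D+K-1-N-M(\kappa-1)D/\kappa^2$ on its switch. This weight lies in $[D/2,D]$.

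A fan of class $j$ has initial value $jD/\kappa<D$. A hub puts total weight $(\kappa-1)D/\kappa^2$ on each class. It follows that (L1)–(L4) hold. All weights are integers, and the gadget is $\kappa$-balanced.

*The network.* Put $a=1+1/\kappa$, $Y=\kappa^3$, $\mu=8N\kappa\cdot M!$ and $\Delta=\kappa^2\mu\,(\kappa^2+\kappa)^Y(B+NW)$. Take the disjoint union of $Y$ gadgets with parameters
$$m_l=\mu\,\kappa^l(\kappa+1)^{Y-l},\qquad D_l=\Delta\,(\kappa+1)^l\kappa^{Y-l}\qquad(l=1,\dots,Y).$$
These satisfy the requirements above. Moreover $D_{l+1}=aD_l$, and $Z=m_lD_l$ does not depend on $l$. For fixed $\kappa$, the size and the weights are polynomial in $N$. All bases and all initial fan values are multiples of $\Delta/\kappa>W$.

**Claim 2.** *In a yes-instance, $\mathrm{OPT}\ge(1-1/\kappa)MYZ$.*

Post, in decreasing order, all bases, all initial fan values, and the sets $P$ of all the locks. The intervals $(D_l,D_l+W)$ are disjoint and contain no base or initial fan value. Hence Lemma 3.2(i) applies to every lock.

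Consider one gadget after its base $D$ has been posted. Suppose that the fans of classes above $j$ have bought and the hubs have not. Each hub then has value at most
$$N+j(\kappa-1)D/\kappa^2<jD/\kappa .$$
So the hubs refuse all prices down to and including $jD/\kappa$, and class $j$ buys at exactly that price. By induction this holds for $j=M,\dots,1$. Each class pays $(1-1/\kappa)Z$. ▪

**Claim 3.** *In a no-instance, $\mathrm{OPT}\le(a^3c+3/\kappa)YZ$.*

In each gadget the switches pay at most $Z/\kappa$. The consumers $x_i,y_i$ and their leaves pay at most $4N\cdot2D_l\le Z/\kappa$. It remains to bound the payments of hubs and fans.

Say that a gadget *fires* in the round in which its hubs buy. By Lemma 3.2(ii), its fans can pay only in that round. If gadget $l$ fires at price $p=sD_l/\kappa$, its hubs pay $sZ/\kappa$. Class $j$ pays nothing if $j<s$, and at most $sZ/j$ otherwise. Since $\psi$ is nonincreasing, the total is at most
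$$Zs\psi(s)\le Z(\kappa+1)\int_{s/a}^{s}\psi .$$

The firing price satisfies $p<D_l+W<aD_l$. Hence $s<a\kappa$, and by Lemma 3.2(ii) all gadgets with a larger index have fired by the end of this round. The gadgets that fire in one round therefore have consecutive indices $l,\dots,l+f-1$. With $s=\kappa p/D_l$, their hubs and fans pay at most
$$Z(\kappa+1)\int_{sa^{-f}}^{s}\psi .\tag{3.2}$$
There are three cases.

- *$l=1$.* This occurs in at most one round. Here (3.2) is at most $Z(\kappa+1)(a+M)\le\kappa^2Z=YZ/\kappa$.
- *$l>1$ and no fan pays.* The hubs pay at most $afZ\le a^3cfZ$.
- *$l>1$ and some fan pays.* Gadget $l-1$ has not fired, so $p>D_{l-1}$ and $s>\kappa/a$. Since a fan pays, $sa^{1-f}\le M$. Thus $a^f\ge\kappa/M\ge e$, which gives $f\ge\kappa$. By Claim 1,
$$\int_{sa^{-f}}^{s}\psi\le\int_{\kappa a^{-f-1}}^{\kappa}\psi+\int_\kappa^{a\kappa}\psi\le c(f+1)\ln a+\frac1\kappa\le\frac{c(f+2)}\kappa .$$
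So (3.2) is at most $ac(f+2)Z\le a^3cfZ$.

Each gadget fires at most once, so summing over the rounds proves the claim. ▪

By (3.1), the ratio between the bounds in Claims 2 and 3 is $(1-O(1/\kappa))M/c=\lambda(\kappa)+o(1)$. This proves the theorem. ∎

### 3.2 A matching approximation for balanced networks

The bound in Claim 1 is nearly tight when prices drop by a factor of about $\kappa\ln\ln\kappa$. We now show that drops of this size work well in every $\kappa$-balanced network. A consumer who buys much too early destroys value for her neighbors, but she also pays a much higher price. With drops of this size, her payment covers the expected damage.

Let $d^*=\max_vd(v)$, which we may assume is positive, and let $\gamma=\lceil\ln\kappa\rceil^{-2}$.

> **Algorithm 1 (Sparse pricing).**
>
> 1. Let $\Gamma=\{d^*(1-\gamma)^j:j\in\mathbb Z\}\cap[\gamma d^*/n,\ d^*]$.
> 2. Simulate every sequence of prices from $\Gamma$ in which each price is at most $1/\kappa$ times its predecessor.
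> 3. Output a sequence of maximum revenue.

**Theorem 3.5.** *For every $\epsilon>0$ and every sufficiently large $\kappa$, Algorithm 1 is a $(\lambda(\kappa)+\epsilon)$-approximation in $\kappa$-balanced networks with arbitrary nonnegative intrinsic values. It uses $O(n^3\ln^6\kappa)$ arithmetic operations.*

The analysis uses the parameters
$$\eta=(\ln\ln\kappa)^{-1/3},\qquad T=\ln\frac{\ln\kappa}{\eta},\qquad L=\ln(\kappa T)+\sqrt\eta .$$
For large $\kappa$ we have $\eta\le\frac12$, $T\ge\eta^{-3}$ and $T+\eta<L$. Also $L=\lambda(\kappa)+o(1)$.

Fix an optimal pricing $q_1>\dots>q_r>0$. We first interpolate it by a curve that decays at roughly unit exponential rate and spends bounded time between consecutive prices.

**Lemma 3.6.** *There are times $0=\tau_1<\dots<\tau_r$ and a decreasing, piecewise smooth function $\pi:[0,\infty)\to(0,\infty)$ with $\pi(\tau_i)=q_i$ such that:*

*(a) $\pi\le2|\pi'|$ wherever $\pi$ is differentiable, and $\pi(y)\le e^{\eta+x-y}\pi(x)$ for $0\le x\le y$;*

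*(b) if $0\le x<\tau_i$, then $q_i\le e^{x-\tau_i}\pi(x)$ and $q_{i-1}\le(4/\eta)e^{x-\tau_i}\pi(x)$;*

*(c) $\int_{\tau_i}^\infty\pi\ge q_i$ for every $i$.*

*Proof.* Put $g=\ln(4/\eta)$, $q_{r+1}=0$ and $\tau_{r+1}=\infty$. For $i<r$, let $\tau_{i+1}=\tau_i+\min\{g,\ln(q_i/q_{i+1})\}$. Call step $i$ *long* if $i<r$ and $\ln(q_i/q_{i+1})>g$. For $0\le x<\tau_{i+1}-\tau_i$, define
$$\pi(\tau_i+x)=\begin{cases}q_i\min\{e^{-x/2},\,e^{\eta-x}\}&\text{if step $i$ is long},\\ q_ie^{-x}&\text{otherwise}.\end{cases}$$

The function $\ln\pi$ has slope $-\frac12$ or $-1$ on each smooth piece and jumps only downward. Let $\rho(x)=e^x\pi(x)$. The numbers $\rho(\tau_i)$ are nonincreasing in $i$, and $\rho(\tau_i)\le\rho(x)\le e^\eta\rho(\tau_i)$ on $[\tau_i,\tau_{i+1})$. This gives (a). For $x<\tau_i$ it also gives $\rho(x)\ge\rho(\tau_{i-1})\ge\rho(\tau_i)$. Together with $\tau_i-\tau_{i-1}\le g$, this yields (b).

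The integral of $\pi$ over a step that is not long is $q_i-q_{i+1}$. Over a long step it is $q_i(2-e^{-\eta}-\eta e^\eta/4)$. This is at least $q_i$, because $1-e^{-\eta}\ge\eta e^{-\eta}\ge\eta e^\eta/4$. Summing over the steps proves (c). ∎

*Proof of Theorem 3.5.* The set $\Gamma$ is covered by at most $2+\log_\kappa n$ intervals of the form $(x/\kappa,x]$. A candidate sequence uses at most one price in each. For each interval there are at most $2+\gamma^{-1}\ln\kappa\le\kappa$ choices. Hence there are at most $(2+\gamma^{-1}\ln\kappa)^2n$ candidates. Each can be simulated in $O(n^2)$ operations, which gives the running time.

To show that some candidate is good, we construct one at random. If $v$ buys at price $q_i$ in the optimal pricing, put $q(v)=q_i$ and $\tau(v)=\tau_i$. If she never buys, put $q(v)=0$ and $\tau(v)=\infty$.

*The random pricing.* Choose $\theta$ uniformly from $[0,L)$, and put $s_k=\theta+kL$ for $k\in\mathbb Z$. Then choose each $\xi_k$ independently and uniformly from $[s_k,s_k+\eta]$. There is a round $k$ for every $k$ with $\xi_k\ge0$. In it we post $\pi(\xi_k)$, rounded down to the form $d^*(1-\gamma)^j$ with $j\in\mathbb Z$. We will truncate this infinite sequence at the end. By Lemma 3.6(a),
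$$\pi(\xi_{k+1})\le e^{2\eta-L}\pi(\xi_k)\le\frac{1-\gamma}{\kappa}\,\pi(\xi_k).\tag{3.3}$$
Let $\operatorname{pay}(v)=\pi(\xi_k)$ if $v$ buys in round $k$, and $\operatorname{pay}(v)=0$ if she never buys. The revenue is at least $(1-\gamma)\sum_v\operatorname{pay}(v)$.

*Target payments.* Define the disjoint sets
$$V_k=\{v:\ s_k-T<\tau(v)\le s_k+\eta\}.$$
Put $\operatorname{aim}(v)=\pi(\xi_k)$ if $v\in V_k$ and $\xi_k\ge\tau(v)$. In all other cases put $\operatorname{aim}(v)=0$.

If $\xi_k\in[\tau(v),\tau(v)+T)$, then $v\in V_k$. The expected number of points $\xi_k$ in any interval is its length divided by $L$. Lemma 3.6(a) and (c) therefore give
$$\mathbb E\operatorname{aim}(v)\ge\frac1L\int_{\tau(v)}^{\tau(v)+T}\pi\ \ge\ \frac{1-e^{\eta-T}}{L}\,q(v)\tag{3.4}$$
for every $v$ with $q(v)>0$.

We show that, in expectation, the payments above target cover the shortfalls below target. Let $S_k$ be the set of consumers who buy before round $k$ of the random pricing. For $v\in V_k$ put
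$$\sigma(v)=s_k-\tau(v)\in[-\eta,T),\qquad z(v)=\sum_{u\in S_k:\ \tau(u)\ge\tau(v)}w_{vu}.$$
Thus $z(v)$ is the weight that supported $v$'s purchase in the optimal pricing but has been lost before round $k$. Define
$$\varphi(\sigma)=e^{\eta-\sigma}+\frac{15}{\eta}e^{-2\sigma},\qquad \operatorname{loss}(v)=\varphi(\sigma(v))\,z(v),$$
with $\operatorname{loss}(v)=0$ if $v$ lies in no $V_k$. We write $x_+=\max\{x,0\}$.

**Claim 4.** *For every $v$, $\ \mathbb E(\operatorname{aim}(v)-\operatorname{pay}(v))_+\le\mathbb E\operatorname{loss}(v)$.*

Condition on $\theta$. We may suppose that $v\in V_k$ for some $k$. Condition also on all $\xi_j$ with $j<k$. This fixes $S_k$, $z=z(v)$ and $\sigma=\sigma(v)$, while $\xi_k$ remains uniform on $[s_k,s_k+\eta]$.

If $v\in S_k$, there is no shortfall. Otherwise her value in round $k$ is at least $q(v)-z$. A shortfall then requires
$$\xi_k\ge\tau(v)\quad\text{and}\quad q(v)-z<\pi(\xi_k)\le q(v),\tag{3.5}$$
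and its size is at most $\pi(\xi_k)$.

Since $\pi$ is decreasing and $\pi\le2|\pi'|$, the integral of $\pi$ over the times satisfying (3.5) is at most $2z$. The expected shortfall is thus at most $2z/\eta$. For $\sigma\le1$ this is at most $\varphi(\sigma)z$, because $15e^{-2}>2$.

For $\sigma>1$, put $y=e^{\eta-\sigma}\le e^{-1/2}$. Lemma 3.6(a) gives $\pi(\xi_k)\le yq(v)$, so (3.5) forces $z>(1-y)q(v)$. The shortfall is then at most
$$\frac{y}{1-y}\,z\le(y+3y^2)z\le\varphi(\sigma)z .$$
This proves the claim. ▪

We now charge each loss to the consumers who caused it. For $u\in S_k$, let
$$\operatorname{ch}_k(u)=\sum_{v\in V_k:\ \tau(v)\le\tau(u)}\varphi(\sigma(v))\,w_{vu},$$
and let $\operatorname{ch}(u)$ be the sum of $\operatorname{ch}_k(u)$ over all $k$ with $u\in S_k$. Then $\sum_v\operatorname{loss}(v)=\sum_u\operatorname{ch}(u)$.

**Claim 5.** *For every outcome, every $k$ and every $u\in S_k$, $\ \operatorname{ch}_k(u)\le(1-1/\kappa)^2\,\pi(\xi_{k-1})$.*

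Since $S_k\neq\emptyset$, we have $\xi_{k-1}\ge0$. Put $\beta=e^{\eta-L}\pi(\xi_{k-1})$. Every $v\in V_k$ satisfies $\tau(v)>s_k-L+\eta\ge\xi_{k-1}$. So if $q(v)=q_i$, then $i\ge2$, and Lemma 3.6(b) gives
$$q_i\le\beta e^{\sigma(v)},\qquad q_{i-1}\le\frac4\eta\,\beta e^{\sigma(v)}.\tag{3.6}$$

First consider the terms with $\tau(v)=\tau(u)$, if there are any. They share one price $q_i$ and one value $\sigma\ge-\eta$. In the optimal pricing, $u$ refused $q_{i-1}$ while all these consumers were non-owners. Hence $u$ puts total weight less than $q_{i-1}$ on them. By balance, they put at most $\kappa q_{i-1}$ on $u$. By (3.6), their contribution is at most
$$\frac{4\kappa\beta}{\eta}\,e^\sigma\varphi(\sigma)=O(\kappa\beta/\eta^2).$$

For the other terms, let $I(\sigma)$ be the sum of $w_{vu}$ over all $v\in V_k$ with $\tau(v)<\tau(u)$ and $\sigma(v)\le\sigma$. If there is such a $v$, choose one with $\tau(v)$ smallest. In the optimal pricing, $u$ refused $q(v)$ while all consumers in the sum were non-owners. Balance and (3.6) give
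$$I(\sigma)\le\kappa\beta\, e^{\min\{\sigma,T\}}.$$
These terms therefore contribute
$$\int_{-\eta}^\infty-\varphi'(\sigma)I(\sigma)\,d\sigma\le\kappa\beta\left(\int_{-\eta}^T\Big(e^\eta+\frac{30}\eta e^{-\sigma}\Big)d\sigma+e^T\varphi(T)\right)=\kappa\beta\big(e^\eta T+O(1/\eta)\big).$$

All implied constants are absolute. Using $T\ge\eta^{-3}$ and the definition of $L$, we obtain
$$\operatorname{ch}_k(u)\le(1+O(\eta))\,\kappa T\beta=(1+O(\eta))\,e^{-\sqrt\eta}\,\pi(\xi_{k-1}).$$
Both $\eta$ and $1/\kappa$ are $o(\sqrt\eta)$, so the claim follows for large $\kappa$. ▪

**Claim 6.** *For every outcome and every $u$, $\ \operatorname{ch}(u)\le(\operatorname{pay}(u)-\operatorname{aim}(u))_+$.*

Suppose that $\operatorname{ch}(u)>0$, and let $j$ be the round in which $u$ buys. Summing Claim 5 over $k>j$ and using (3.3) gives $\operatorname{ch}(u)\le(1-1/\kappa)\operatorname{pay}(u)$.

Some $k>j$ has $\operatorname{ch}_k(u)>0$, so $\tau(u)>s_k-T>s_j+\eta$. Hence $u$ can belong to $V_i$ only if $i>j$. By (3.3), $\operatorname{aim}(u)\le\operatorname{pay}(u)/\kappa$, and the claim follows. ▪

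Claims 4 and 6 give
$$\mathbb E\sum_v(\operatorname{aim}(v)-\operatorname{pay}(v))_+\le\mathbb E\sum_v(\operatorname{pay}(v)-\operatorname{aim}(v))_+ .$$
Equivalently, $\mathbb E\sum_v\operatorname{pay}(v)\ge\mathbb E\sum_v\operatorname{aim}(v)$. By (3.4), some outcome has revenue at least $(1-\gamma)(1-e^{\eta-T})\,\mathrm{OPT}/L$.

From this outcome delete the prices above $d^*$, which sell nothing. Delete also the prices below $\gamma d^*/n$, which earn at most $\gamma d^*$ in total. By (3.3), what remains is a candidate of Algorithm 1. The single price $d^*$ is a candidate too, so the algorithm's revenue $\mathrm{ALG}$ is at least $d^*$. Therefore
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\le\frac{(1+\gamma)L}{(1-\gamma)(1-e^{\eta-T})}.$$
Since $\gamma L\to0$ and $e^{-T}L=\eta L/\ln\kappa\to0$, the right side is $L+o(1)=\lambda(\kappa)+o(1)$. ∎

## 4 Approximation by single pricing

We now show that both constants in Theorem 3.3 are optimal. Part (i) below is the argument of [3, Section 4.4], which does not need symmetry. We repeat it for completeness.

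**Theorem 4.1.** *Allow arbitrary nonnegative intrinsic values.*

*(i) In every weighted directed network, the best single price is a $(1+\ln n)$-approximation.*

*(ii) In every unweighted directed network, the better of the best single price and greedy pricing is a $(5+\frac12\ln n)$-approximation.*

*Proof.* Let $R$ be the revenue of the best single price. We may assume that $R>0$. For every $t>0$, at most $R/t$ consumers have initial value at least $t$. So the $i$-th largest initial value is at most $R/i$, and
$$\mathrm{OPT}\le\sum_vd(v)\le R(1+\ln n).$$
This is (i).

For (ii), divide the consumers into three groups.

- If $d(v)<1$, then $v$ puts weight on nobody. She pays $d(v)$ under greedy pricing.
- If $d(v)\ge2\sqrt R$, then at most $2R/d(v)\le d(v)/2$ consumers can buy at prices of at least $d(v)/2$. Suppose that $v$ has not bought and all prices so far were at least $d(v)/2$. Then her value, and hence the next greedy price, is still at least $d(v)/2$. By induction she pays at least $d(v)/2$.
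- The remaining consumers have $1\le d(v)<2\sqrt R$. Their number $n'$ is at most $\min\{n,R\}$, so $n'/\sqrt R\le\sqrt n$. Their initial values sum to at most
$$\sum_{i=1}^{n'}\min\{2\sqrt R,\ R/i\}\le2R+R\left(1+\tfrac12\ln n\right).$$

Thus $\mathrm{OPT}$ is at most twice the greedy revenue plus $(3+\frac12\ln n)R$. ∎

## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the constant-factor guarantee of [3] does not extend to networks of unbounded asymmetry. For asymmetry $\kappa$, the ratio $1+\kappa$ can be improved to $\ln\kappa+\ln\ln\ln\kappa+o(1)$ as $\kappa\to\infty$, and no further. For arbitrary directed networks, single pricing and greedy pricing already attain the best leading constants. The exact threshold for each fixed $\kappa$, including $\kappa=1$, is not determined here.

## References

[1] H. Akhlaghpour, M. Ghodsi, N. Haghpanah, V. Mirrokni, H. Mahini and A. Nikzad. Optimal iterative pricing over social networks. In *WINE*, pages 415–423, 2010.

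[2] S. Bhattacharya, J. Kulkarni, K. Munagala and X. Xu. On allocations with negative externalities. In *WINE*, 2011.

[3] Z. Cao, X. Chen, X. Hu and C. Wang. Pricing in social networks with negative externalities. arXiv:1410.7263, 2014. Journal version: Approximation algorithms for pricing with negative network externalities, *Journal of Combinatorial Optimization*, doi:10.1007/s10878-015-9988-1. Section numbers refer to the arXiv version.

[4] W. Chen, P. Lu, X. Sun, B. Tang, Y. Wang and Z. A. Zhu. Optimal pricing in social networks with incomplete information. In *WINE*, 2011. arXiv:1007.1501.

[5] A. Goldberg and J. Hartline. Competitiveness via consensus. In *SODA*, 2003.

[6] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. In *SODA*, 2005.

[7] J. Hartline, V. Mirrokni and M. Sundararajan. Optimal marketing strategies over social networks. In *WWW*, 2008.

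[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.
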